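# Learning-augmented Control via Newton-based Policy Selection: Tight Dynamic Regret for Controllable Linear Systems with Smooth, Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

## 1 MOTIVATION AND BACKGROUND

A controller that plans with machine-learned forecasts must decide how far to trust them, and the right level of trust changes over time. One line of work tunes a confidence coefficient online to obtain consistency and robustness [9, 10]. Lin et al. [13, 14] compete with a *sequence* of confidence parameters in learning-augmented Model Predictive Control (MPC). Their algorithm GAPS has dynamic regret $O(\sqrt{PT})$ over $T$ steps against sequences of path length $P\ge1$ [13, Theorem 3.1]. This is also the rate for nonstochastic control with convex costs, up to logarithms [21].

Curved costs allow more. Static regret can be polylogarithmic in time-invariant systems [4, 15, 19]. The closest dynamic result is that of Baby and Wang [2], who obtain $\tilde O(1+T^{1/3}P^{2/3})$ for disturbance-action policies. They assume a time-invariant system and a fixed quadratic cost, and their bound hides logarithms and powers of the dimension. Recent work sharpens these factors for exp-concave losses without dynamics [11, 18]. All these dynamic bounds grow polynomially in $T$, even when the forecasts are nearly perfect. Replacing $T$ by the benchmark's total cost would not fix this, because persistent disturbances make even the offline optimum pay order $T$. This leads to our question:

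*What is the optimal dynamic regret of learning-augmented MPC, and how does it depend on the quality of the advice?*

We answer it up to constants for contractive affine policy classes in uniformly controllable, time-varying linear systems with smooth, strongly convex costs. Let $k$ be the prediction horizon, and let $\Delta$ be the amount by which the benchmark's cost *exceeds the offline optimum*. The optimal regret has order

$$\Psi(P,\Delta)=P+P^{2/3}\Delta^{1/3}+\min\{k,\log(2+\Delta)\}\,\log(2+\Delta).$$

Our algorithm, *Newton-based Adaptive Policy Selection (NAPS)*, attains this rate without knowing $P$ or $\Delta$. All three terms are necessary, already for MPC on one scalar system. The exponents $1/3$ and $2/3$ are those of [2]. To our knowledge, the replacement of $T$ by $\Delta$ is new. So is the resulting worst-case rate for time-varying systems and costs, whose path term has no logarithm and no dependence on $k$ or the dimensions.

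## 2 PROBLEM SETTING

For $t=0,\dots,T-1$, with $T\ge2$, the dynamics and the policy class are

$$x_{t+1}=g_t(x_t,u_t)=A_tx_t+B_tu_t+w_t,\qquad u_t=\pi_t(x_t,\theta_t)=-K_tx_t+\Phi_t\theta_t,$$

where $\theta_t\in\Theta=[0,1]^k$. Write $z_t=(x_t,u_t)$ and $v_t=\Phi_t\theta_t$. An online selector sees $x_t,K_t,\Phi_t$, picks $\theta_t$, and pays $f_t(z_t)$. It then observes $f_t$ and $g_t$. It knows $T$ and the constants $M,\mu,\beta,d,\sigma>0$ and $\rho\in(0,1)$ below.

**Assumption 2.1 (Contractive policy class).** The norms of $A_t,B_t,K_t,w_t,x_0$ are at most $M$. Column $i\in\{0,\dots,k-1\}$ of $\Phi_t$ has norm at most $M\rho^i$. The matrices $\bar A_t=A_t-B_tK_t$ satisfy $\|\bar A_{t-1}\cdots\bar A_s\|\le M\rho^{t-s}$.

**Assumption 2.2 (Costs).** Each $f_t$ is nonnegative, $\mu$-strongly convex and $\beta$-smooth, with $f_t(0)\le M$.

**Assumption 2.3 (Uniform controllability).** For $t\ge d$, the matrix $\Xi_t=[B_{t-1},\,A_{t-1}B_{t-2},\dots,A_{t-1}\cdots A_{t-d+1}B_{t-d}]$ satisfies $\Xi_t\Xi_t^\top\succeq\sigma^2I$.

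The letters $C,c$ denote positive constants that depend only on these parameters and may change between lines. They never depend on $T$, $k$, or the state and input dimensions.

For $\boldsymbol\theta\in\Theta^T$, let $J(\boldsymbol\theta)$ be the total cost of the trajectory that $\boldsymbol\theta$ generates from $x_0$. Let $\mathrm{OPT}$ be the least total cost of any input sequence chosen in hindsight. The dynamic regret against $\boldsymbol\theta^*$ is $J(\boldsymbol\theta)-J(\boldsymbol\theta^*)$. The *path length* and the *gap* of the benchmark are

$$P(\boldsymbol\theta^*)=\sum_{t=1}^{T-1}\|\theta_t^*-\theta_{t-1}^*\|_\infty,\qquad \Delta(\boldsymbol\theta^*)=J(\boldsymbol\theta^*)-\mathrm{OPT}.$$

This path length is at most the Euclidean one.

Our main example is the learning-augmented MPC of [13]. The costs are $f_t(x,u)=x^\top Q_tx+u^\top R_tu$. Given forecasts $w_{\tau|t}$ and $\theta_t=(\lambda_t^{[0]},\dots,\lambda_t^{[k-1]})$, the policy applies the first input of the solution to

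$$\begin{aligned}\min\ &\sum_{\tau=t}^{t+k-1}f_\tau(x_{\tau|t},u_{\tau|t})+x_{t+k|t}^\top\tilde Qx_{t+k|t}\\ \text{s.t. }&x_{t|t}=x_t,\quad x_{\tau+1|t}=A_\tau x_{\tau|t}+B_\tau u_{\tau|t}+\lambda_t^{[\tau-t]}w_{\tau|t}.\end{aligned}\tag{1}$$

The constant sequences $\boldsymbol\theta^{(c)}\equiv(1,\dots,1)$ and $\boldsymbol\theta^{(r)}\equiv(0,\dots,0)$ give the consistent and the robust controller. We call (1) *regular* if the following hold at all times that it uses:

- $A_t,B_t,x_0$, the disturbances and the forecasts have norm at most $M$.
- The eigenvalues of $Q_t,R_t,\tilde Q$ lie in $[\mu,\beta]$.
- The system is uniformly controllable, as in [12].
- The closed loop contracts as in Assumption 2.1. This is the contractive perturbation property of [13].

Appendix D shows that regular MPC satisfies Assumptions 2.1–2.3, after adjusting the constants.

## 3 APPROACH AND CONTRIBUTIONS

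NAPS has three components.

**Gradients from the work function.** Let $W_t(x)$ be the least cost of steps $0,\dots,t-1$ among input sequences that lead from $x_0$ to $x_t=x$. This is the work function of competitive analysis [8], and it depends only on the past. For $t\ge d$, define

$$\ell_t(x,u)=f_t(x,u)+W_t(x)-W_{t+1}(g_t(x,u)),\qquad \gamma_t=\nabla\ell_t(z_t),\tag{2}$$

and put $\gamma_t=0$ for $t<d$. Rotating a stage cost by a potential is familiar from economic MPC [3], and regret-optimal control uses a related causal factorization of the offline cost [6]. Here the rotation gives $\sum_t\|\gamma_t\|^2\le C\Delta(\boldsymbol\theta)$ and $\|\gamma_t\|\le\Gamma$ for a constant $\Gamma$ (Lemma A.1). We measure time by a clock that advances by $\|\gamma_t\|^2/\Gamma^2$ at step $t$.

**A Newton step over parameter paths.** Fix an integer scale $j\ge1$. The dictionary $\mathcal I_j$ consists of the integer intervals $I=[q2^h,(q+1)2^h)$ with level $0\le h\le2j$ and $0\le q2^h\le T$, where $q$ must be odd if $0<h<2j$. A vector $a=(a[I])_{I\in\mathcal I_j}$ with $a[I]\in\mathbb R^k$ represents the path $a(n)=\sum_{I\ni n}a[I]$. The feasible set is

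$$\mathcal A=\{a:\ a[I]\in[-1,1]^k\text{ for all }I,\quad a(n)\in\Theta\text{ for }0\le n\le T\}.$$

A *Huber term* with curvature $\nu$ and slope $\varphi$ is the function equal to $\nu y^2/2$ for $|y|\le\varphi/\nu$, and to $\varphi|y|-\varphi^2/(2\nu)$ otherwise. We call $\varphi/\nu$ its radius. To coordinate $i$ of each interval of level $h$ we attach one Huber term for every $m=0,\dots,2j-h$, with

$$\nu=\rho^i2^m,\qquad \varphi=\big(\rho^i2^{\min\{m,h\}}\big)^{1/2}.\tag{3}$$

A term is deleted once the iterate leaves its radius. Each deletion raises the learning rate of that coordinate and also contributes a negative term to the regret, which pays for the higher rate.

The update builds on Online Newton Step [7] and its feature-based variant for control [15]. Dyadic dictionaries for dynamic regret appear in [20], and the deletion rule is in the spirit of reward doubling [17].

In Algorithm 1, $D_\psi$ is the Bregman divergence of $\psi$. The Jacobians $Y_{t,s}=\partial z_t/\partial v_s$ are $Y_{t,t}=\binom{0}{I}$ and $Y_{t,s}=\binom{I}{-K_t}\bar A_{t-1}\cdots\bar A_{s+1}B_s$ for $s<t$.

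---

**Algorithm 1** NAPS base learner at scale $j$

**Require:** step size $\eta\in(0,1]$. Set $\varepsilon=\eta^{3/2}$, $a_0=0$ and $N_0=0$. Let $\psi_0$ be the sum of all terms (3).

**for** $t=0,\dots,T-1$ **do**

1. Set $n_t=\lfloor\sum_{s<t}\omega_s\rfloor$ and play $\theta_t=a_t(n_t)$. Let $X_t$ be the linear map $a\mapsto\Phi_ta(n_t)$.
2. Observe $f_t,g_t$. Compute $\gamma_t$ from (2), and set $\omega_t=\|\gamma_t\|^2/\Gamma^2$.
3. Set $G_t=\sum_{s\le t}X_s^\top Y_{t,s}^\top\gamma_t$ and $N_{t+1}=N_t+\varepsilon\omega_t\sum_{s\le t}\rho^{t-s}X_s^\top X_s$.
4. Set $a_{t+1}=\arg\min_{a\in\mathcal A}\ \eta\langle G_t,a\rangle+D_{\psi_t}(a,a_t)+\frac12\|a-a_t\|_{N_{t+1}}^2$.
5. Obtain $\psi_{t+1}$ by deleting every term whose coordinate of $a_{t+1}$ exceeds its radius in absolute value.

**end for**

---

**Aggregation over scales.** The experts are the base learners $j=1,\dots,\lceil\log_2T\rceil$, with initial weights $j^{-2}$, and the sequences $\boldsymbol\theta^{(c)},\boldsymbol\theta^{(r)}$, with initial weight $1$ each. Every expert $e$ runs on its own simulated trajectory $z_t^e$. NAPS plays the weighted average of their parameters and then multiplies each weight by $\exp(-\kappa f_t(z_t^e))$. This step is Xu's counterfactual tracking [19], applied to a time-varying system.

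**Theorem 3.1.** *Under Assumptions 2.1–2.3, there are $\eta,\kappa,\Gamma$, depending only on the constants in the assumptions, such that the sequence $\boldsymbol\theta\in\Theta^T$ played by NAPS satisfies*

$$J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\le C\,\Psi\big(P(\boldsymbol\theta^*),\Delta(\boldsymbol\theta^*)\big)\qquad\text{for every }\boldsymbol\theta^*\in\Theta^T.$$

*It also satisfies $J(\boldsymbol\theta)\le\min\{J(\boldsymbol\theta^{(c)}),J(\boldsymbol\theta^{(r)})\}+C$. Without Assumption 2.3, both claims hold for NAPS run with $\gamma_t=\nabla f_t(z_t)$, with $J(\boldsymbol\theta^*)$ in place of $\Delta(\boldsymbol\theta^*)$.*

**Theorem 3.2.** *Consider the regular MPC with $x_{t+1}=x_t+u_t+w_t$, $x_0=0$, $f_t(x,u)=x^2+2u^2$, $\tilde Q=2$ and any $k\ge1$. There are absolute constants $c,C>0$ such that the following holds whenever $0\le P\le T$ and $C\le\Delta\le T$. For every randomized online selector, there are fixed disturbances and forecasts in $[-2,2]$, and a benchmark $\boldsymbol\theta^*$ with Euclidean path length at most $P$ and gap at most $\Delta$, such that*

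$$\mathbb E\,J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\ge c\,\Psi(P,\Delta)-C.$$

Every benchmark has $P(\boldsymbol\theta^*)\le T$ and $J(\boldsymbol\theta^*)\le CT$. So for large $T$ and any path budget $P\le T$, the worst-case regret of learning-augmented MPC has minimax order

$$T^{1/3}P^{2/3}+\min\{k,\log T\}\log T.$$

For $P\ge1$, this improves on $\sqrt{PT}$ by a factor of order $(T/P)^{1/6}$. The improvement is larger when the advice is useful. If some confidence sequence comes within a constant of the offline optimum, the regret against it is $O(1+P)$ for every $T$. The bound can also be stated in terms of forecast errors.

**Corollary 3.3.** *For regular MPC, with $\rho$ as in Appendix D, let*

$$E=\sum_{t<T}\ \sum_{i<\min\{k,T-t\}}\rho^i\|w_{t+i|t}-w_{t+i}\|^2+\rho^{2k}T.$$

*Against every benchmark of path length at most $P$, the regret of NAPS is at most*

$$C\Big(\min\{E,\,P^{2/3}E^{1/3}\}+\min\{k,\log(2+E)\}\log(2+E)\Big).$$

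These results improve the guarantee of [13] for (1) and for the linear class above. They do not cover the nonlinear systems that GAPS can handle, and we have not optimized the dependence on $\rho$. NAPS also uses more than GAPS does. It needs the past cost functions and dynamics in full, which are available in (1). Each step evaluates work-function gradients and solves $O(\log T)$ convex piecewise-quadratic programs in $O(kT)$ variables. We leave open whether the same regret is achievable at the per-step cost of GAPS.

## A THE WORK FUNCTION

We use the following consequences of Assumptions 2.1 and 2.2 throughout. First, $\|\Phi_ty\|\le C\|y\|_\infty$ and $\|Y_{t,s}\|\le C\rho^{t-s}$. Every parameter sequence has $\|z_t\|\le C$ and $\|x_T\|\le C$, and any two sequences satisfy

$$z_t-z_t^*=\sum_{s\le t}Y_{t,s}(v_s-v_s^*).\tag{4}$$

Second, we use the self-bounding property of smooth functions [16]. If $q\ge0$ and $q(z+y)\le q(z)+\langle\nabla q(z),y\rangle+b\|y\|^2$ for all $y$, then minimizing over $y$ gives

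$$\|\nabla q(z)\|^2\le4b\,q(z).\tag{5}$$

In particular $\|\nabla f_t(0)\|\le C$. Hence $f_t(z)\le C(1+\|z\|^2)$ and $\|z\|^2\le C(1+f_t(z))$.

**Lemma A.1.** *Let $\gamma_t$ be computed along the trajectory of any $\boldsymbol\theta\in\Theta^T$. Then $\|\gamma_t\|\le\Gamma$ for a constant $\Gamma>0$, and $\sum_t\|\gamma_t\|^2\le C\Delta(\boldsymbol\theta)$. Moreover, for every $\boldsymbol\theta^*\in\Theta^T$,*

$$J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\le\sum_t\langle\gamma_t,z_t-z_t^*\rangle-c\sum_t\|v_t-v_t^*\|^2+C.\tag{6}$$

*Proof.* **Smoothness of $W_t$.** Let $d\le t\le T$. The function $W_t$ is finite by controllability, and it is convex as a partial minimum of a convex function. Take optimal inputs for reaching $x$, and add $\Xi_t^\top(\Xi_t\Xi_t^\top)^{-1}y$ to $(u_{t-1},\dots,u_{t-d})$. The new inputs reach $x+y$. Their cost is a $C$-smooth function of $y$ that bounds $W_t(x+y)$ from above, with equality at $y=0$. Thus the convex function $W_t$ is differentiable, and

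$$W_t(x+y)\le W_t(x)+\langle\nabla W_t(x),y\rangle+C\|y\|^2.\tag{7}$$

**Growth of $W_t$.** Let $m_t=\min W_t$. This is nondecreasing in $t$, and $m_T=\mathrm{OPT}$. Let $\xi_0,\dots,\xi_t$ be the states of a trajectory that attains $m_t$, and let $S_s$ be its cost over steps $s,\dots,t-1$. Switching to the policy with $\theta=0$ at time $s<t$ cannot lower this cost. Therefore, for a constant $C_0>1$,

$$S_s\le C(\|\xi_s\|^2+t-s)\le C_0(S_s-S_{s+1}+t-s).$$

This gives $S_0\le Ct$ and $S_{s+1}\le(1-1/C_0)S_s+(t-s)$. Unrolling the recursion yields

$$S_s\le C(1+t-s).\tag{8}$$

In particular $\|\xi_{t-d}\|\le C$. Following $\xi$ until time $t-d$ and then steering to $x$ shows that

$$W_t(x)-m_t\le C(1+\|x\|^2).\tag{9}$$

By (5), (7) and (9), $\|\nabla W_t(x_t)\|\le C$.

**Bounds on $\gamma_t$.** The definition of $W_{t+1}$ gives $\ell_t\ge0$ everywhere. The function $-W_{t+1}\circ g_t$ is concave, so (7) and the smoothness of $f_t$ let us apply (5) to $\ell_t$. We obtain $\|\gamma_t\|^2\le C\ell_t(z_t)$. By (9),

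$$\ell_t(z_t)\le f_t(z_t)+W_t(x_t)-m_t\le C.$$

If $T>d$, telescoping gives

$$\sum_{t\ge d}\ell_t(z_t)=J(\boldsymbol\theta)-\Big(\sum_{t<d}f_t(z_t)-W_d(x_d)\Big)-W_T(x_T)\le\Delta(\boldsymbol\theta).$$

If $T\le d$, all $\gamma_t$ vanish. This proves the first two claims.

**Proof of (6).** Strong convexity gives

$$J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\le\sum_t\langle\nabla f_t(z_t),z_t-z_t^*\rangle-\frac\mu2\sum_t\|z_t-z_t^*\|^2.$$

Since $v_t=u_t+K_tx_t$, we have $\|v_t-v_t^*\|\le C\|z_t-z_t^*\|$. For $t\ge d$, the chain rule gives

$$\langle\nabla f_t(z_t)-\gamma_t,\,z_t-z_t^*\rangle=\langle\nabla W_{t+1}(x_{t+1}),x_{t+1}-x_{t+1}^*\rangle-\langle\nabla W_t(x_t),x_t-x_t^*\rangle.$$

These terms telescope to at most $C$. The first $d$ steps also contribute at most $C$. ∎

With $\gamma_t=\nabla f_t(z_t)$, the lemma holds without Assumption 2.3, with $J(\boldsymbol\theta)$ in place of $\Delta(\boldsymbol\theta)$. This follows directly from (5) and strong convexity. Appendices B and C use controllability only through Lemma A.1, so they also prove the last sentence of Theorem 3.1.

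## B REGRET OF THE BASE LEARNER

Let $\Lambda(x)=\sum_{i<k}\log(1+\rho^ix)$.

**Proposition B.1.** *For a sufficiently small constant $\eta$, every $j\ge1$ and every benchmark of path length $P$, Algorithm 1 satisfies*

$$J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\le C\big(1+2^{j/2}P+2^{-j}L+\Lambda(L)\big),\qquad L=\sum_{t<T}\omega_t.$$

*The constant $C$ does not depend on $j$.*

*Proof.* Until the last line of the proof, constants are also independent of $\eta$. We have $0\le\omega_t\le1$, $v_s=X_sa_s$, and $\|X_sa\|\le C$ on $\mathcal A$.

Call a Huber term a *survivor* if it belongs to $\psi_T$. Terms with $m=0$ have radius at least $1$, so they survive. Let $H_0\succ0$ be the diagonal matrix holding the total curvature of the survivors at each coordinate, and let $H_t=H_0+N_t$. Give each deleted term the *credit*

$$\frac{\varphi^2}{2\nu}=\frac12\min\{1,2^{h-m}\},$$

and let $Z$ be the total credit. Define

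$$\delta_t=\|a_{t+1}-a_t\|_{H_{t+1}},\qquad U=\log\frac{\det H_T}{\det H_0},\qquad V=\sum_t\|v_t-v_t^*\|^2,$$

$$e_{s,t}=\max_{s\le\tau\le t+1}\|X_s(a_\tau-a_s)\|,\qquad S=\sum_{s\le t<T}\rho^{t-s}\sqrt{\omega_t}\,e_{s,t}.$$

The quantity $S$ measures the effect of the system's memory.

Put $\alpha_s=\sum_{s\le t<T}\rho^{t-s}\omega_t$. Then $N_T=\varepsilon\sum_s\alpha_sX_s^\top X_s$, and each $N_t$ has the same form with weights in $[0,\alpha_s]$. For every integer interval $I$,

$$\sum_{s:\,n_s\in I}\alpha_s\le C\min\{|I|,L\}.\tag{10}$$

Indeed, the times with $n_s\in I$ form an interval $[s_1,s_2]$ with $\sum_{s_1\le s<s_2}\omega_s<|I|$. Setting $\omega_t=0$ for $t\ge T$, we get $\sum_{s=s_1}^{s_2}\omega_{s+r}\le\min\{|I|+1+r,\,L\}$ for each $r\ge0$. Multiply by $\rho^r$ and sum over $r$.

**Step 1: Representing the benchmark.** Write $p_t=\|\theta_t^*-\theta_{t-1}^*\|_\infty$ and $\lfloor n\rfloor_h=2^h\lfloor n/2^h\rfloor$. The clock takes every value $n\le n_{T-1}$. For such $n$, let $\bar\theta_t(n)=\theta_s^*$, where $s$ is the time nearest to $t$ with $n_s=n$. Thus $\bar\theta_0(n)$ is the benchmark at the first time the clock reads $n$.

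Call an interval *visited* if its left endpoint is at most $n_{T-1}$. Set $a_t^*[I]=0$ for unvisited $I$. For a visited $I$ with level $h$ and left endpoint $n$, set

$$a_t^*[I]=\begin{cases}\bar\theta_0(n),&h=2j,\\ \bar\theta_0(n)-\bar\theta_0(\lfloor n\rfloor_{h+1}),&0<h<2j,\\ \bar\theta_t(n)-\bar\theta_0(\lfloor n\rfloor_1),&h=0.\end{cases}$$

For $0<h<2j$, the level-$h$ dyadic interval containing $n$ belongs to the dictionary exactly when $\lfloor n\rfloor_h\ne\lfloor n\rfloor_{h+1}$. So the sum defining $a_t^*(n)$ telescopes. It equals $\bar\theta_t(n)$ if $n\le n_{T-1}$, and otherwise it equals $0$ or some $\bar\theta_0(\lfloor n\rfloor_h)$. Hence $a_t^*\in\mathcal A$.

We need three properties of this representation.

- **(R1)** At each level $h<2j$, the sum of $\|a_0^*[I]\|_\infty$ is at most $P$. This holds because the nonzero coefficients are increments of $\boldsymbol\theta^*$ over nonoverlapping time ranges.
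- **(R2)** The difference $a_t^*-a_{t-1}^*$ is supported on the singleton $\{n_t\}$ and has $\ell_\infty$ norm at most $p_t$.
- **(R3)** For $s\le t$, we have $\|X_sa_t^*-v_s^*\|\le C\sum_{s<\tau\le t}p_\tau$. Therefore $\sum_{s\le t<T}\rho^{t-s}\|X_sa_t^*-v_s^*\|\le CP$.

Substitute

$$v_s-v_s^*=X_s(a_{t+1}-a_t^*)+X_s(a_s-a_{t+1})+(X_sa_t^*-v_s^*)$$

into (4), and apply (6) and (R3). This gives

$$J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\le\sum_t\langle G_t,a_{t+1}-a_t^*\rangle+C(1+P+S)-cV.\tag{11}$$

**Step 2: The mirror step.** Let $\mathcal B_t(a,b)=D_{\psi_t}(a,b)+\frac12\|a-b\|_{N_{t+1}}^2$. All iterates lie within the radius of every survivor, so $\mathcal B_t(a_{t+1},a_t)\ge\delta_t^2/2$. First-order optimality of $a_{t+1}$ and the three-point identity give

$$\eta\langle G_t,a_{t+1}-a_t^*\rangle\le\mathcal B_t(a_t^*,a_t)-\mathcal B_t(a_t^*,a_{t+1})-\tfrac12\delta_t^2.\tag{12}$$

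We sum the Huber part and the quadratic part separately.

*Huber part.* Fix one term, with divergence $D$. Let $y_t,y_t^*$ be its coordinates in $a_t,a_t^*$. Let $t'$ be the last round in which it is used, and let $\mathrm{TV}=\sum_t|y_t^*-y_{t-1}^*|$. The divergence is $2\varphi$-Lipschitz in its first argument, and $D(y_0^*,0)\le\varphi|y_0^*|$. Hence

$$\sum_{t\le t'}\big[D(y_t^*,y_t)-D(y_t^*,y_{t+1})\big]\le\varphi|y_0^*|+2\varphi\,\mathrm{TV}-D(y_{t'}^*,y_{t'+1}).$$

If the term is deleted, its tangent at $y_{t'+1}$ is $y\mapsto\pm\varphi y-\varphi^2/(2\nu)$. In that case $D(y_{t'}^*,y_{t'+1})\ge\varphi^2/(2\nu)-\varphi|y_{t'}^*|$. Otherwise we use $D\ge0$. So each term contributes at most $3\varphi(|y_0^*|+\mathrm{TV})$, minus its credit if it is deleted.

By (3), the slopes attached to coordinate $i$ at level $h$ sum to at most

$$C\rho^{i/2}\,2^{j/2}\,(1+|h-j|)\,2^{-|h-j|/2}.$$

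For fixed $i$ and $h<2j$, the quantities $|y_0^*|+\mathrm{TV}$ sum over intervals to at most $2P$, by (R1) and (R2). At level $2j$ there are at most $1+4^{-j}L$ visited intervals, and each coordinate has a single term, of slope $\rho^{i/2}$. The Huber part is therefore at most

$$C\big(1+2^{j/2}P+4^{-j}L\big)-Z.$$

*Quadratic part.* Since $N_0=0$, this part is at most

$$\frac12\sum_t\|a_t^*-a_t\|^2_{N_{t+1}-N_t}+\frac12\sum_{t\ge1}\Big(\|a_t^*-a_t\|_{N_t}^2-\|a_{t-1}^*-a_t\|_{N_t}^2\Big).$$

For the first sum, use

$$\|X_s(a_t-a_t^*)\|\le e_{s,t}+\|v_s-v_s^*\|+\|v_s^*-X_sa_t^*\|.$$

Each summand on the right is at most $C$, and $\omega_t\le\sqrt{\omega_t}\le1$. By (R3), the first sum is at most $C\varepsilon(S+V+P)$. In the second sum, (R2) shows that only the maps $X_s$ with $n_s=n_t$ contribute to term $t$. That term is at most $C\varepsilon p_t\sum_{s:n_s=n_t}\alpha_s\le C\varepsilon p_t$, by (10).

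Take $\eta$ small enough that the term $C\varepsilon V=C\eta^{3/2}V$ is at most $c\eta V$. Combining (11) and (12) then gives

$$\eta\big(J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\big)\le C\big(1+2^{j/2}P+4^{-j}L\big)-Z+C\eta S-\tfrac12\sum_t\delta_t^2.\tag{13}$$

**Step 3: Paying for memory.** Let $U_{s,t}=\log(\det H_{t+1}/\det H_s)=\sum_{\tau=s}^tU_{\tau,\tau}$. We split the pairs $s\le t$ into two groups.

If $U_{s,t}>\log2$, then $\sqrt{\omega_t}\,e_{s,t}\le CU_{s,t}$. These pairs contribute at most $CU$ to $S$, because for each $\tau$ the weights $\rho^{t-s}$ over pairs with $s\le\tau\le t$ sum to at most $(1-\rho)^{-2}$.

Otherwise, the eigenvalues of $H_s^{-1/2}H_{t+1}H_s^{-1/2}$ are at least $1$ and have product at most $2$. This is the determinant-doubling argument of [1]. It gives $H_{t+1}\preceq2H_s\preceq2H_{\tau+1}$ for $s\le\tau\le t$, and so

$$e_{s,t}\le\sqrt2\,\|X_sH_{t+1}^{-1/2}\|_F\sum_{\tau=s}^t\delta_\tau.$$

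Concavity of $\log\det$ gives

$$\sum_{s\le t<T}\rho^{t-s}\omega_t\|X_sH_{t+1}^{-1/2}\|_F^2=\frac1\varepsilon\sum_t\operatorname{tr}\big(H_{t+1}^{-1}(H_{t+1}-H_t)\big)\le\frac U\varepsilon.$$

We also have

$$\sum_{s\le t<T}\rho^{t-s}\Big(\sum_{\tau=s}^t\delta_\tau\Big)^2\le\sum_{s\le t<T}\rho^{t-s}(t-s+1)\sum_{\tau=s}^t\delta_\tau^2\le C\sum_\tau\delta_\tau^2.$$

By Cauchy–Schwarz, $S\le CU+C\big(\varepsilon^{-1}U\sum_t\delta_t^2\big)^{1/2}$. So the last two terms of (13) add up to at most $C(\eta+\eta^2/\varepsilon)U\le C\sqrt\eta\,U$. For small $\eta$ this is at most $U/2$, and

$$\eta\big(J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\big)\le C\big(1+2^{j/2}P+4^{-j}L\big)-Z+U/2.\tag{14}$$

**Step 4: The credits pay for the determinant.** Consider coordinate $i$ of an interval of level $h$. By (10), its diagonal entry in $N_T$ is at most $C\varepsilon\rho^{2i}\min\{2^h,L\}$. For small $\eta$, this is at most $\rho^{2i}\min\{2^h,L\}$. The entry is zero if the interval is unvisited.

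Let $m^*$ be the largest index of a survivor at this coordinate. Its entry in $H_0$ is at least $\rho^i2^{m^*}$. Hadamard's inequality gives

$$U\le\sum_{I\text{ visited}}\ \sum_{i<k}\log\big(1+\rho^i2^{-m^*}\min\{2^h,L\}\big).$$

The interval $[0,4^j)$ contributes at most $\Lambda(L)$. For the other intervals, we repeatedly apply $\log(1+2x)-\log(1+x)\le\min\{1,x\}$ to get

$$\log(1+\rho^i2^{h-m^*})\le\log(1+\rho^i4^{h-j})+\sum_{m=m^*+1}^{2j-h}\min\{1,2^{h-m}\}.$$

All terms with $m>m^*$ were deleted, so the last sum is at most twice the credit at this coordinate.

Apart from its credits, the singleton $\{0\}$ contributes at most $C$. Every remaining visited interval has a positive left endpoint, so there are at most $2^{-h}L$ of them at level $h$. Using $\log(1+x)\le x$ for $h\le j$ and $\log(1+x)\le4x^{1/4}$ for $h>j$, we find

$$\sum_h2^{-h}\sum_i\log(1+\rho^i4^{h-j})\le C2^{-j}.$$

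Thus $U\le2Z+\Lambda(L)+C(1+2^{-j}L)$. Substitute this into (14) and divide by the constant $\eta$. ∎

## C PROOF OF THEOREM 3.1

The next lemma follows the Jensen-gain argument of Xu [19]. We give the proof because our system varies with time. Let $\pi_0^e$ be the normalized initial weight of expert $e$.

**Lemma C.1.** *For a sufficiently small constant $\kappa$, NAPS satisfies $J(\boldsymbol\theta)\le J(\boldsymbol\theta^e)+\kappa^{-1}\log(1/\pi_0^e)$ for every expert $e$.*

*Proof.* Let $\mathbb E_t$ denote the average over experts under the weights at time $t$. Write

$$c_t^e=f_t(z_t^e),\qquad \bar z_t=(\bar x_t,\bar u_t)=\mathbb E_tz_t^e,\qquad \mathcal V_t=\mathbb E_t\|z_t^e-\bar z_t\|^2.$$

All trajectories lie in a ball on which $f_t$ is $C$-Lipschitz, so $\operatorname{Var}_t(c_t^e)\le C\mathcal V_t$. Choose $\kappa$ so that $\kappa c_t^e\le1$. The inequality $\exp(y)\le1+y+y^2$ for $y\le1$ gives

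$$-\log\mathbb E_t\exp(-\kappa c_t^e)\ge\kappa\,\mathbb E_tc_t^e-C\kappa^2\mathcal V_t.$$

The left sides sum to $-\log\mathbb E_0\exp(-\kappa J(\boldsymbol\theta^e))$. Strong convexity gives $f_t(\bar z_t)\le\mathbb E_tc_t^e-\mu\mathcal V_t/2$. Hence, for each $e$,

$$\sum_tf_t(\bar z_t)\le J(\boldsymbol\theta^e)+\kappa^{-1}\log(1/\pi_0^e)+(C\kappa-\mu/2)\sum_t\mathcal V_t.$$

It remains to compare $z_t$ with $\bar z_t$. We have $x_0=\bar x_0$, $u_t-\bar u_t=-K_t(x_t-\bar x_t)$, and

$$x_{t+1}-\bar x_{t+1}=\bar A_t(x_t-\bar x_t)-\frac{\operatorname{Cov}_t\big(\exp(-\kappa c_t^e),\,g_t(z_t^e)\big)}{\mathbb E_t\exp(-\kappa c_t^e)}.$$

By Cauchy–Schwarz, the last term has norm at most $C\kappa\mathcal V_t$. Contractivity then gives $\sum_t|f_t(z_t)-f_t(\bar z_t)|\le C\kappa\sum_t\mathcal V_t$. For small $\kappa$, the total coefficient of $\sum_t\mathcal V_t$ is nonpositive. ∎

Applying the lemma to $\boldsymbol\theta^{(c)}$ and $\boldsymbol\theta^{(r)}$ proves the second claim of Theorem 3.1.

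For the first claim, fix a benchmark with path length $P$ and gap $\Delta\le CT$. Let $r_j$ be the positive part of the regret of base learner $j$. That learner's own gap is at most $\Delta+r_j$, so Lemma A.1 gives $L\le C(\Delta+r_j)$. The function $\Lambda$ is increasing and subadditive, and $\Lambda(x)\le C\sqrt x$. Proposition B.1 therefore yields

$$r_j\le C_1\big(1+2^{j/2}P+2^{-j}(\Delta+r_j)+\Lambda(\Delta)+\sqrt{r_j}\big)$$

for a constant $C_1$. Fix a constant $j_0\ge1$ with $2^{j_0}\ge4C_1$. For $j\ge j_0$, absorbing the terms in $r_j$ gives

$$r_j\le C\big(1+2^{j/2}P+2^{-j}\Delta+\Lambda(\Delta)\big).$$

If $\lceil\log_2T\rceil<j_0$, then $T\le C$ and the theorem is trivial. Otherwise, let $b=\min\{\Delta,(\Delta/P)^{2/3}\}$, with $b=\Delta$ if $P=0$. Take the least $j\in[j_0,\lceil\log_2T\rceil]$ with $2^j\ge b$, or the largest index if there is none. Then

$$2^{j/2}P\le C(P+P^{2/3}\Delta^{1/3}),\qquad 2^{-j}\Delta\le C+P^{2/3}\Delta^{1/3}.$$

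Since $j\le C\log(2+\Delta)$, Lemma C.1 adds at most $C\log(2+\Delta)$.

Finally, at most $C\min\{k,\log(2+\Delta)\}$ indices $i<k$ have $\rho^i\Delta\ge1$. The other terms of $\Lambda(\Delta)$ sum to at most $C$. So $\Lambda(\Delta)\le C\min\{k,\log(2+\Delta)\}\log(2+\Delta)$, which completes the proof. ∎

## D LEARNING-AUGMENTED MPC

**The policy class.** Consider an $r$-step linear-quadratic problem starting at time $t$. Let its disturbances be $\hat w_\tau$ and its terminal cost be $x^\top\Pi x+2b^\top x$, with $\Pi\succeq0$ bounded. Let $\Pi_\tau$ be its Riccati matrices, with $\Pi_{t+r}=\Pi$, and let $F_\tau$ be its optimal closed-loop matrices.

For $\tau<t+r$ we have $\mu I\preceq\Pi_\tau\preceq CI$. The upper bound follows by steering the undisturbed system to the origin in $d$ steps, or by applying zero inputs if fewer steps remain. The Riccati recursion gives

$$F_\tau^\top\Pi_{\tau+1}F_\tau\preceq\Pi_\tau-Q_\tau\preceq(1-c)\Pi_\tau.$$

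Each $F_\tau$ is bounded, so a product of $i$ consecutive $F_\tau$ has norm at most $C\rho^i$. Here we choose the constant $\rho<1$ at least as large as both $\sqrt{1-c}$ and the assumed contraction rate.

The linear coefficients of the cost-to-go satisfy $b_\tau=F_\tau^\top(\Pi_{\tau+1}\hat w_\tau+b_{\tau+1})$, with $b_{t+r}=b$. The first input is therefore

$$u=-(R_t+B_t^\top\Pi_{t+1}B_t)^{-1}B_t^\top\Big[\Pi_{t+1}A_tx+\sum_{i<r}(F_{t+i}\cdots F_{t+1})^\top\Pi_{t+i+1}\hat w_{t+i}+(F_{t+r-1}\cdots F_{t+1})^\top b\Big].\tag{15}$$

Take $r=k$, $\Pi=\tilde Q$, $b=0$ and $\hat w_{t+i}=\lambda_t^{[i]}w_{t+i|t}$. Then (1) has the form $-K_tx+\Phi_t\theta$, with $\|K_t\|\le C$ and column $i$ of $\Phi_t$ bounded by $C\rho^i$. The remaining parts of Assumptions 2.1–2.3 follow directly from regularity.

**Proof of Corollary 3.3.** Let $(x_t,u_t)$ be the trajectory of $\boldsymbol\theta^{(c)}$. Let $u_t^\circ$ be the first input of the offline optimal continuation from $x_t$. By the bounds above, this continuation has bounded states. Its cost-to-go is quadratic, with bounded quadratic and linear coefficients. Telescoping the Bellman equation gives

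$$\Delta(\boldsymbol\theta^{(c)})\le C\sum_t\|u_t-u_t^\circ\|^2.$$

Put $r=\min\{k,T-t\}$. The input $u_t$ is given by (15) with the forecasts, where the bounded pair $(\Pi,b)$ describes the cost-to-go of (1) at time $t+r$. The input $u_t^\circ$ solves an $r$-step problem with the true disturbances and the offline cost-to-go as terminal cost.

A convex problem keeps its solution if we replace its terminal cost by a convex function with the same gradient at the optimal terminal state. So $u_t^\circ$ is also given by (15), with the true disturbances, the same $\Pi$, and some bounded $b'$. Consequently

$$\|u_t-u_t^\circ\|\le C\sum_{i<r}\rho^i\|w_{t+i|t}-w_{t+i}\|+C\rho^r.$$

Squaring and summing gives $\Delta(\boldsymbol\theta^{(c)})\le C(1+E)$.

By the second claim of Theorem 3.1, the regret is at most $\Delta(\boldsymbol\theta^{(c)})-\Delta(\boldsymbol\theta^*)+C\le C(1+E)$. This proves the corollary if $P\ge E$ or if $\Delta(\boldsymbol\theta^*)\ge\Delta(\boldsymbol\theta^{(c)})$. Otherwise, apply the first claim of Theorem 3.1 with $\Delta(\boldsymbol\theta^*)\le C(1+E)$, and use $P^{2/3}\le1+P$ and $P\le P^{2/3}E^{1/3}\le E$. ∎

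## E PROOF OF THEOREM 3.2

For this system, $\Pi_\tau=2$ and $F_\tau=1/2$. By (15), $K_t=1/2$ and $\Phi_t^{[i]}=-2^{-i-1}w_{t+i|t}$. Put $w_t=0$ for $t\ge T$, and let

$$y_t=-\sum_{i\ge0}2^{-i-1}w_{t+i}.$$

With the additional terminal cost $2x_T^2$, the offline optimal input is $-x_t/2+y_t$, again by (15). Telescoping the Bellman equation shows that every input sequence satisfies

$$\sum_tf_t(z_t)+2x_T^2=J_0+4\sum_t(u_t+x_t/2-y_t)^2,$$

where $J_0$ depends only on the disturbances. The state $x_T$ is bounded for every parameter sequence. By (8), it is also bounded for the trajectory that attains $\mathrm{OPT}$. Hence

$$\Delta(\boldsymbol\theta^*)\le4\sum_t(v_t^*-y_t)^2+C,\qquad J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\ge4\sum_t\big[(v_t-y_t)^2-(v_t^*-y_t)^2\big]-C.\tag{16}$$

We construct one random instance for each term of $\Psi$. Each is independent of the selector's randomness and meets both budgets surely. Choosing the largest term and then a worst realization proves the theorem. Disturbances and forecasts that we do not specify are zero.

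**The term $P$.** For $t<\lfloor P\rfloor$, let the $w_t$ be independent and uniform on $\{0,1\}$, and let $w_{t|t}=2$. The benchmark $\theta_t^*=(-y_t,0,\dots,0)$ lies in $\Theta$, has path length at most $P$, and satisfies $v_t^*=y_t$. By (16), its gap is at most $C$.

For $t<\lfloor P\rfloor$, the disturbance $w_t$ is independent of $v_t$ and the later disturbances jointly. So $\mathbb E(v_t-y_t)^2\ge\operatorname{Var}(w_t/2)=1/16$, and the expected regret is at least $\lfloor P\rfloor/4-C$.

**A regression instance for the other two terms.** Let $n=\lfloor\Delta/50\rfloor$, which we may assume is at least $2$. Draw $\boldsymbol\theta^*$ with entries in $[0,1/2]$ from a prior specified below. For $t<n$, let all forecasts $w_{t+i|t}$ be uniform signs, independent of each other and of $\boldsymbol\theta^*$. Given these and $\boldsymbol\theta^*$, draw the $w_t\in\{-2,2\}$ for $t<n$ independently, with means $-2v_t^*$.

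Since $|v_t^*|\le1/2$ and $|y_t|\le2$, the gap is at most $25n+C$. This is at most $\Delta$ once $\Delta$ exceeds an absolute constant.

Let $\mathcal F_t$ contain the data of the rounds before $t$ and the selector's randomness. Future forecasts are fresh signs, so the disturbances after time $t$ have mean zero given $\boldsymbol\theta^*,\mathcal F_t,\Phi_t$. Thus $\mathbb E[y_t\mid\boldsymbol\theta^*,\mathcal F_t,\Phi_t]=v_t^*$. Also, $\Phi_t$ is independent of $(\boldsymbol\theta^*,\mathcal F_t)$ and has uncorrelated, centered entries. By (16),

$$\begin{aligned}\mathbb E\big[J(\boldsymbol\theta)-J(\boldsymbol\theta^*)\big]+C&\ge4\sum_{t<n}\mathbb E(v_t-v_t^*)^2\ge4\sum_{t<n}\mathbb E\operatorname{Var}(v_t^*\mid\mathcal F_t,\Phi_t)\\&=\sum_{t<n}\sum_{i<k}4^{-i}\,\mathbb E\operatorname{Var}\big(\theta_t^{*[i]}\mid\mathcal F_t\big).\end{aligned}\tag{17}$$

We use the van Trees inequality [5] in the following form. Suppose that a scalar parameter has density $q_r(x)=(2/r)\sin^2(\pi x/r)$ on $[0,r]$. Suppose that the data take finitely many values, with smooth positive probabilities and Fisher information at most $\mathcal J$. Then every estimator has mean squared error at least $(\mathcal J+4\pi^2/r^2)^{-1}$.

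We apply this conditionally on all other unknown parameters, which can only lower the expected variance. One round carries Fisher information $4^{-i-1}/(1-(v_t^*)^2)\le4^{-i}$ about coordinate $i$.

**The logarithmic term.** Let $\boldsymbol\theta^*$ be constant in time, with independent coordinates of density $q_{1/2}$. The right side of (17) is at least

$$\sum_{i<k}\sum_{t<n}\frac{4^{-i}}{4^{-i}t+16\pi^2}\ge\sum_{i<k}\log\Big(1+\frac{4^{-i}n}{16\pi^2}\Big)\ge c\min\{k,\log n\}\log n.$$

The last step keeps only the indices with $4^i\le\sqrt n$. Since $\log n\ge c\log(2+\Delta)$, this is the required term.

**The term $P^{2/3}\Delta^{1/3}$.** This term vanishes if $P=0$, and it is $O(P)$ if $P\ge n$. So assume $0<P<n$, and let $b=\lceil(n/P)^{2/3}\rceil$. Split the first $n$ rounds into blocks of length $b$, allowing the last block to be shorter.

On each block, let coordinate $0$ of the benchmark be constant and drawn independently from $q_r$ with $r=1/(2\sqrt b)$. Set the other coordinates to zero, and keep the last value after the final block. The path length is at most $nb^{-3/2}\le P$.

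At most $b$ past rounds carry information about the current block's value. So each expected variance with $i=0$ in (17) is at least $1/((1+16\pi^2)b)$. The right side of (17) is therefore at least $cn/b\ge cP^{2/3}\Delta^{1/3}$. ∎
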